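\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\SZ}{\textsc{SafeZone}}
\newcommand{\FSZ}{\textsc{Finding SafeZone}}
\newcommand{\FE}{\textsc{First Exit}}

\title{Finding Safe Zones One State at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \SZ{} of a policy is a small set of states that few of its trajectories leave. Cohen, Mansour and Moshkovitz showed how to learn one from sampled trajectories, losing a factor of about $2$ in both size and escape probability. We give a one-page proof of their theorem, for their algorithm. It rests on one two-sided estimate, which bounds the size of the set and the number of iterations together. The proof also removes the horizon and a factor $1/\delta$ from the sample complexity. The same idea leads to a simpler algorithm, whose output has less than twice the optimal size.
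\end{abstract}

\section{Introduction}
A policy in a Markov Decision Process may be able to reach many states and yet complete most of its episodes within a few of them. Knowing these few states helps to summarize the policy and to recognize unusual episodes. Cohen, Mansour and Moshkovitz~\cite{CMM} formalized the task of finding them as the \SZ{} problem.

The learner sees only random trajectories. Some set of $k^*$ states, where $k^*$ is unknown, contains an entire trajectory with probability at least $1-\rho$. The main theorem of~\cite{CMM} says that repeated runs of an algorithm called \FSZ{} efficiently produce a set of at most $(2+\delta)k^*$ states that a trajectory leaves with probability at most $2\rho+2\epsilon$.

Our proof measures everything against the number $T$ of iterations needed to bring the escape probability down to $2\rho$. Until then, an iteration adds on average at least $2\rho$ states, and on average at most $\rho$ states outside the optimal set. So the set $F_T$ held at that time satisfies
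\[
2\rho\,\E[T]\;\le\;\E|F_T|\;\le\;k^*+\rho\,\E[T].
\]
Comparing the two ends gives $\E[T]\le k^*/\rho$, and substituting this back gives $\E|F_T|\le 2k^*$.

\textbf{Contribution:} Section~\ref{sec:model} fixes the model. Section~\ref{sec:start} introduces the idea through a new algorithm, \FE, which adds one state for each escaping trajectory. Section~\ref{sec:algo} contains the complete proof of the main theorem of~\cite{CMM}, with improved complexity bounds. It does not depend on Section~\ref{sec:start} or on any lemma of~\cite{CMM}.

\subsection{Related Work}
\textbf{Safe zones.} The problem, \FSZ{} and the main theorem are due to~\cite{CMM}, whose proof is the only earlier one we know. We keep three of its ideas: the acceptance probability cancels the number of new states, the added states are compared with a fixed optimal set, and Markov's inequality with repetition amplifies the size bound. Their confidence schedule is part of the algorithm. Section~\ref{sec:compare} lists the steps we no longer need.

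\textbf{Covering hyperedges.} For an explicit list of trajectories, the problem is a weighted form of Minimum $p$-Union~\cite{CDKKR}. In work on conformal prediction, Gollapudi, Kollias, Munagala and Vijayaraghavan~\cite{GKMV} round a linear program to obtain factors $1+\kappa$ in uncovered weight and $1+1/\kappa$ in size. To derive the main theorem that way, one would also need a sampling bound in terms of the unknown $k^*$ and a solver that meets the stated running time.

\textbf{Randomized covering and calibration.} The coin-tossing analysis of \FE{} follows the pattern of Pitt's vertex cover algorithm~\cite{Pitt}, in which each chosen vertex belongs to the optimum with probability at least $1/2$; see also~\cite{BY}. Summing conditional expectations up to a stopping time is the usual computation behind Wald's identity. Using one held-out sample to choose among nested sets is standard in conformal prediction and appears in~\cite{GKMV}.

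\section{The Safe Zone Problem}\label{sec:model}
A policy induces a Markov chain with initial state $s_0$. A \emph{trajectory} $\tau=(s_0,\dots,s_H)$ consists of $H$ steps of this chain, and we identify it with its set of states. It \emph{escapes} a set $F$ if $\tau\not\subseteq F$.

\begin{definition}
The escape probability of $F$ is $\Delta(F)=\Pr[\tau\not\subseteq F]$. For $\rho\in(0,1)$, let $F^*$ be a smallest set with $\Delta(F^*)\le\rho$, and let $k^*=|F^*|$.
\end{definition}

Since $\rho<1$, we have $s_0\in F^*$. The learner draws independent trajectories and knows neither the transition function nor $k^*$. As in~\cite{CMM}, a lookup table lets it process a trajectory in time $O(H)$. We take $\rho,\epsilon\in(0,1)$ and $\delta\in(0,1]$; for larger $\delta$, use $\delta=1$.

Let $\widehat\Delta_V(F)$ be the fraction of trajectories in a sample $V$ that escape $F$. We use Hoeffding's inequality~\cite{Hoeffding} in the following form.

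\begin{fact}\label{fact:hoeffding}
If $V$ consists of $N$ independent trajectories, drawn independently of $F$, then
\[
\Pr\big[\,|\widehat\Delta_V(F)-\Delta(F)|>\epsilon\,\big]\le 2e^{-2N\epsilon^2}.
\]
\end{fact}

\subsection{Summary of Contributions}
Table~\ref{table} compares the bounds. In each row, with probability at least $0.99$, the escape probability is at most $2\rho+2\epsilon$ and the running time is $O(H)$ times the sample bound. We write $\ln(2k^*/\delta)$ in place of $\ln(k^*/\delta)$ only to keep the logarithm away from zero.

\begin{table}[ht]
\centering
\caption{Bounds on set size and sample complexity.}\label{table}
\smallskip
\begin{tabular}{lccc}
\toprule
\textbf{Algorithm} & \textbf{Runs} & \textbf{Set Size} & \textbf{Samples}\\
\midrule
\FSZ, \cite[Theorem 4.2]{CMM} & $\Theta(1/\delta)$ & $(2+\delta)k^*$ &
$O\big(\frac{k^*}{\delta^2\epsilon^2}\ln\frac{2k^*}{\delta}+\frac{Hk^*}{\rho\delta^2}\big)$\\[4pt]
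\FSZ, Theorem~\ref{thm:main} below & $\Theta(1/\delta)$ & $(2+\delta)k^*$ &
$O\big(\frac{k^*}{\delta\epsilon^2}\ln\frac{2k^*}{\delta}+\frac{k^*}{\rho\delta}\big)$\\[4pt]
\FE, Theorem~\ref{thm:exit} below & $8$ & $2k^*-1$ &
$O\big(\frac1{\epsilon^2}+\frac{k^*}{\rho}\big)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Gentle Start}\label{sec:start}
Adding a whole sampled trajectory to the current set is risky, since it may bring in $H$ states outside $F^*$. The most direct remedy is to add just one of its states.

\begin{algorithm}[ht]
\caption{\FE}
\begin{algorithmic}
\STATE Input: $\rho,\epsilon\in(0,1)$
\STATE $F\leftarrow\{s_0\}$; draw one sample $V$ of $\lceil 5/\epsilon^2\rceil$ trajectories
\WHILE{$\widehat\Delta_V(F)>2\rho+\epsilon$}
\STATE draw a fresh trajectory $\tau$
\STATE if $\tau\not\subseteq F$, add to $F$ the first state of $\tau$ that is outside $F$
\ENDWHILE
\STATE return $F$
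\end{algorithmic}
\end{algorithm}

While $\Delta(F)>2\rho$, a trajectory that escapes $F$ lies inside $F^*$ with probability more than $1/2$. Each addition is therefore a coin toss that yields a new state of $F^*$ at least half the time, and there are only $k^*-1$ such states to collect. This gives the following theorem, proved in Appendix~\ref{app:start}.

\begin{theorem}\label{thm:exit}
Let $F$ be the smallest output of eight independent runs of \FE. With probability at least $0.99$, we have $\Delta(F)\le2\rho+2\epsilon$ and $|F|\le2k^*-1$, and the runs use $O(\epsilon^{-2}+k^*/\rho)$ trajectories and $O(H\epsilon^{-2}+Hk^*/\rho)$ time.
\end{theorem}

\section{The Original Algorithm for Detecting Safe Zones}\label{sec:algo}
Algorithm~\ref{alg:fsz} is the algorithm of~\cite{CMM}. An \emph{iteration} is one pass through its repeat--loop. A trajectory with $h\ge1$ new states is added in full with probability $1/h$, so each escaping trajectory adds one state \emph{on average}.

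\begin{algorithm}[ht]
\caption{\FSZ{} (Cohen, Mansour and Moshkovitz)}\label{alg:fsz}
\begin{algorithmic}
\STATE Input: $\rho,\epsilon,\lambda\in(0,1)$
\STATE $F\leftarrow\{s_0\}$
\FOR{$j=1,2,\dots$}
\STATE draw a fresh sample $V$ of $N_j=\big\lceil\frac1{2\epsilon^2}\ln\frac2{\lambda_j}\big\rceil$ trajectories, where $\lambda_j=\frac{3\lambda}{2\pi^2j^2}$
\STATE \emph{test:} if $\widehat\Delta_V(F)\le2\rho+\epsilon$, return $F$
\REPEAT
\STATE draw a fresh trajectory $\tau$; if $\tau\not\subseteq F$, accept it with probability $1/|\tau\setminus F|$
\UNTIL{$\tau$ is accepted}
\STATE $F\leftarrow F\cup\tau$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{The initial test.} The pseudocode in~\cite{CMM} sets the estimate for $\{s_0\}$ to $1$ without testing it. If $s_0$ is absorbing and $2\rho+\epsilon<1$, that version never halts, so we test $\{s_0\}$ like every other set. Nothing else is changed. In the nontrivial case, where $\Delta(\{s_0\})>2\rho$ and $2\rho+\epsilon<1$, the proof below applies verbatim to both versions.

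\subsection{Algorithm Analysis}
Consider any process $\{s_0\}=F_0\subseteq F_1\subseteq\cdots$ that obtains $F_{t+1}$ from $F_t$ by drawing a fresh trajectory $\tau_t$ and adding a set $A_t\subseteq\tau_t\setminus F_t$ with
\begin{equation}\label{eq:unit}
\E\big[\,|A_t|\;\big|\;\text{past},\tau_t\big]=\I[\tau_t\not\subseteq F_t].
\end{equation}
Here ``past'' is the history up to the construction of $F_t$. The iterations of \FSZ{} form such a process if we ignore the return instruction. The same is true of \FE.

\begin{lemma}\label{lem:growth}
Let $T=\min\{t:\Delta(F_t)\le2\rho\}$. Then $\E[T]\le k^*/\rho$ and $\E|F_T|\le2k^*$.
\end{lemma}

\begin{theorem}[main theorem]\label{thm:main}
Let $F$ be the smallest output of $m=\lceil18/\delta\rceil$ independent runs of \FSZ{} with $\lambda=1/(100m)$. With probability at least $0.99$, all of the following hold.
\begin{enumerate}
\item $\Delta(F)\le2\rho+2\epsilon$.
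\item $|F|\le(2+\delta)k^*$.
\item In total, the runs use $O\big(\frac{k^*}{\delta\epsilon^2}\ln\frac{2k^*}{\delta}+\frac{k^*}{\rho\delta}\big)$ trajectories and $O\big(\frac{Hk^*}{\delta\epsilon^2}\ln\frac{2k^*}{\delta}+\frac{Hk^*}{\rho\delta}\big)$ time.
\end{enumerate}
\end{theorem}

\subsection{Proofs}
\begin{proof}[Proof of Lemma~\ref{lem:growth}]
A state outside $F^*$ can be added only when $\tau_t\not\subseteq F^*$. So on the event $\{t<T\}$, which is determined by the past, \eqref{eq:unit} gives
\[
\E\big[\,|A_t|\;\big|\;\text{past}\big]=\Delta(F_t)>2\rho,
\qquad
\E\big[\,|A_t\setminus F^*|\;\big|\;\text{past}\big]\le\Delta(F^*)\le\rho.
\]
Fix $n$ and let $T_n=\min(T,n)$. Multiply both bounds by $\I[t<T]$, take expectations, and sum over $0\le t<n$. Since $F_0\subseteq F^*$ and $|F^*|=k^*$, we obtain
\begin{equation}\label{eq:sandwich}
2\rho\,\E[T_n]\;\le\;\E|F_{T_n}|\;\le\;k^*+\rho\,\E[T_n].
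\end{equation}
Hence $\rho\,\E[T_n]\le k^*$, and then $\E|F_{T_n}|\le2k^*$. Both claims follow by monotone convergence as $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Extend each run forever by ignoring the return instruction, still testing each new set. Let $T^i$ be the time $T$ of Lemma~\ref{lem:growth} in the $i$-th extended run, and let $Z^i$ be its set at that time.

\smallskip\noindent\textbf{Three events.}
\begin{enumerate}
\item[(a)] \emph{Every test in every extended run has error at most $\epsilon$.} Tests use fresh samples, so by Fact~\ref{fact:hoeffding} this fails with probability at most $m\sum_j\lambda_j=m\lambda/4=1/400$.
\item[(b)] \emph{Some $Z^i$ has at most $(2+\delta)k^*$ states.} By the lemma, Markov's inequality and the independence of the runs, this fails with probability at most $\big(\frac2{2+\delta}\big)^m\le e^{-\delta m/3}\le e^{-6}<1/400$.
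\item[(c)] \emph{The sum $\sum_i(\rho T^i+|Z^i|)$ is at most $J:=600mk^*$.} By the lemma its mean is at most $3mk^*$, so by Markov's inequality this fails with probability at most $1/200$.
\end{enumerate}
All three hold with probability at least $0.99$. Fix such an outcome; the rest of the argument is deterministic.

\smallskip\noindent\textbf{Escape probability and set size.}
By (a), any set that passes its test has escape probability at most $2\rho+2\epsilon$. Also by (a), $Z^i$ passes its test, because $\Delta(Z^i)\le2\rho$. Thus the actual $i$-th run halts within $T^i$ iterations and returns a subset of $Z^i$ whose escape probability is at most $2\rho+2\epsilon$. Together with (b), this proves items 1 and 2.

\smallskip\noindent\textbf{Sample complexity.}
The set grows between consecutive tests, so the $i$-th run makes at most $|Z^i|$ tests. By (c), the runs together make at most $J/\rho$ iterations and $J$ tests, and so draw at most $J/\rho+JN_J$ trajectories. Since $J=O(k^*/\delta)$ and $1/\lambda=O(1/\delta)$, we have $N_J=O(\epsilon^{-2}\ln(2k^*/\delta))$. Each trajectory costs time $O(H)$, which proves item 3.
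\end{proof}

\subsection{A Note on the Original Proof}\label{sec:compare}
The proof in~\cite[Appendix C]{CMM} treats size and time separately. For size, it compares the escaping trajectories that lie in $F^*$ with those that do not, and then transfers this comparison to the added states by splitting according to the number of new states. For time, it bounds the acceptance probability below by $1/H$ and applies Wald's identity, which is where the factor $H$ in its sample bound comes from. Inequality~\eqref{eq:sandwich} replaces all three steps.

That proof then establishes a high-probability theorem for a single run and takes a union bound over the runs, at the cost of a second factor $1/\delta$. Event (c) makes this intermediate theorem unnecessary.

Finally, its expectations are conditioned on all estimates being accurate. This needs care, because that event depends on which sets are tested later, so conditioning on it can change the law of the trajectories. Our time $T$ does not depend on the tests, and no such conditioning occurs.

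\section{Discussion and Open Problems}
The Markov property played no role: the proofs apply to any distribution on sequences of length $H+1$ that start at $s_0$. The factor $2$ is also not special. For $\kappa>0$, replacing $2\rho$ by $(1+\kappa)\rho$ in the definition of $T$ and in~\eqref{eq:sandwich} gives $\E[T]\le k^*/(\kappa\rho)$ and $\E|F_T|\le(1+1/\kappa)k^*$. This is the trade-off of~\cite{GKMV}, here in expectation and without a linear program. Cohen, Mansour and Moshkovitz ask whether their approximation factors can be improved. Theorem~\ref{thm:exit} removes $\delta$, but we do not settle whether both factors can be made constants smaller than $2$.

\appendix
\section{Proofs of Section~\ref{sec:start}}\label{app:start}
\begin{proof}[Proof of Theorem~\ref{thm:exit}]
Extend a run of \FE{} forever by ignoring the loop condition. The resulting sets $F_0\subseteq F_1\subseteq\cdots$ are independent of $V$ and satisfy~\eqref{eq:unit}. Let $T$ be as in Lemma~\ref{lem:growth}.

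\smallskip\noindent\textbf{Set size.}
Regard each of the $|F_T|-1$ additions up to time $T$ as a coin toss, which is heads if the added state is in $F^*$. After time $T$, continue with fair coins. Given the earlier additions, the trajectory that supplies the next state has the law of $\tau$ conditioned on escaping the current set $F$. Before time $T$, it therefore escapes $F^*$ with probability at most $\rho/\Delta(F)<1/2$.

So every toss is heads with conditional probability at least $1/2$, and the tosses stochastically dominate fair ones. In particular, with probability at least $1/2$, the first $2k^*-1$ tosses contain at least $k^*$ heads. In that case they cannot all be additions, since $F^*\setminus\{s_0\}$ has only $k^*-1$ states. Hence $\Pr[\,|F_T|\le2k^*-1\,]\ge1/2$.

\smallskip\noindent\textbf{Escape probability.}
Let $L$ be the last set among $F_0,\dots,F_T$ with $\Delta(L)>2\rho+2\epsilon$, if there is one. Both $L$ and $F_T$ are independent of $V$. By Fact~\ref{fact:hoeffding}, except with probability at most $4e^{-10}$,
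\[
\widehat\Delta_V(F_T)\le2\rho+\epsilon
\qquad\text{and, if $L$ exists,}\qquad
\widehat\Delta_V(L)>2\rho+\epsilon.
\]
Since $\widehat\Delta_V$ cannot increase as the set grows, the actual run then stops after $L$ and no later than time $T$. Its output is a subset of $F_T$ with escape probability at most $2\rho+2\epsilon$.

\smallskip\noindent\textbf{Amplification and sample complexity.}
By Lemma~\ref{lem:growth} and Markov's inequality, the eight values of $T$ sum to more than $2000k^*/\rho$ with probability at most $0.004$. The bounds on size, escape probability and sample complexity therefore hold together, except with probability at most $2^{-8}+32e^{-10}+0.004<0.01$.

\smallskip\noindent\textbf{Running time.}
File each trajectory of $V$ that escapes $F$ under its first state outside $F$, and keep a count of these trajectories. When a state joins $F$, advance the trajectories filed under it to their next state outside $F$, and discard those that have none. This maintains $\widehat\Delta_V(F)$ while scanning each trajectory of $V$ only once. Every sampled trajectory thus costs time $O(H)$.
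\end{proof}

\end{document}
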